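# The Price of Never Forgetting: Minimax Regret of Continual Learning under a Previous-Model Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner should fit new tasks without getting worse on old ones. Shah et al. (2026) formalize this as minimizing the cumulative task loss while no update raises the average past loss by more than $\delta$, and then relax the constraint using virtual queues. We ask what it costs to enforce the constraint at every task, on arbitrary task sequences.

Learning remains possible even at $\delta=0$, but it becomes exponentially slow. For losses of unit range and learners that output mixtures of models, the minimax regret against joint training on $T$ tasks is $(1+o(1))\,T/(4\log T)$. No convexity, task similarity or bound on model capacity is needed. We also determine the effect of a positive tolerance. If each update may raise the *total* past loss by $c/\log T$, there is a phase transition at $c=1/2$, above which the regret is $\Theta(T^{1/(2c)}/\log T)$. For a small average tolerance $\delta$ and any $T\ge1/\delta$, the regret is $(1+o(1))/(16\,\delta\log^2(1/\delta))$. Finally, for convex Lipschitz losses, a single-model algorithm with one replay sample per task attains the optimal order $T/\log T$ and never increases its average replay loss on past tasks.

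## 1 Introduction

Continual learning (CL) must reconcile plasticity, the ability to fit the current task, with stability, the retention of earlier tasks. Replay methods often express stability by comparing each model with its predecessor. GEM (Lopez-Paz & Ranzato, 2017) asks that no past loss increase, and A-GEM (Chaudhry et al., 2019) asks this of the average past loss.

Shah et al. (2026) turn the average requirement, with a tolerance $\delta$, into a sequential control problem (their problem (3), Case 1). Their algorithm COLD handles it through the drift-plus-penalty (DPP) method. Their guarantees bound time-averaged queues, so individual updates may violate the constraint. Their optimality gap is measured against a separate, idealized problem, and it requires some model to be within less than $\delta$ of optimal on every past task.

This leaves the control problem itself unsolved. *If the constraint must hold at every task, how close can a learner come to the best trajectory chosen in hindsight?* For $\delta=0$, that trajectory is the jointly trained model (Lemma 1). It is not evident that sublinear regret is possible. Every improvement on the past tightens the next constraint, so a learner that commits to a good model cannot hedge again while that model's advantage erodes.

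**Contributions:**

- **The exact price of zero forgetting:** The minimax regret at $\delta=0$ is $(1+o(1))T/(4\log T)$. The upper bound holds for arbitrary bounded losses and uses mixtures of four models. The lower bound holds for affine losses in one dimension.
- **A sharp stability–plasticity trade-off:** We prove upper and lower bounds for every nondecreasing schedule of forgetting budgets. They locate a phase transition and give the leading constant for a fixed tolerance.
- **A single model with minimal replay:** For convex Lipschitz losses, at most two convex programs per task and one stored sample per task give regret $O(T/\log T)$ in every dimension.
- **The role of the reference model:** With the best-past-model reference of COLD-ORACLE, regret is linear for every fixed $\delta<1/2$.

**Novelty:** To our knowledge, neither a sublinear regret bound nor a minimax lower bound was known under the zero-tolerance constraint. Among standard rules, following the leader obeys it but has linear regret. Retraining on all tasks, including the current one, has nonpositive regret but can raise the total past loss by a constant in one update.

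**Technical challenges:** The feasible set depends on the learner's previous output and need not contain the comparator. A learner must therefore limit its improvement on old tasks as well as its forgetting. For general losses, we show that a planar convexity argument reduces the problem to controlling one number. For single models, the difficulty is that the accumulated loss may be steep, so a small permitted improvement produces very little movement.

## 2 Related Works

**Theory of Continual Learning:** The closest work is Shah et al. (2026), whose formulation we study. Their benchmark and assumptions differ from ours, so their $O(1/V)$ versus $O(V)$ bounds do not conflict with our results. Evron et al. (2022) and Levinstein et al. (2025) obtain forgetting rates for jointly realizable regression. Lanzillotta et al. (2026) compare joint and independent training through online error. Sin et al. (2026) analyze projection and regularization methods on two tasks, and Xu (2026) bounds the memory needed for one protective update. We instead optimize over all learners on long, arbitrary task sequences.

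**Constrained Online Learning:** DPP-type methods (Neely, 2010; Sinha & Vaze, 2024) control cumulative constraint violation relative to feasible comparators. Here no violation is allowed, and the comparator may violate the constraints that the learner generates. Monotone learning (Bousquet et al., 2022) concerns population risk under i.i.d. sampling. Even-Dar et al. (2008) and Kapralov & Panigrahy (2011) add a guarantee relative to a fixed baseline, whereas our baseline moves with the learner.

**Borrowed Techniques:** We use the be-the-leader inequality (Kalai & Vempala, 2005). Our lower bound starts from the standard half-step example against following the leader (see de Rooij et al., 2014). Its harmonic sum is in the spirit of the threat-based analysis of one-way trading (El-Yaniv et al., 2001). Projecting a fixed center onto successive level sets, with distance as the measure of progress, comes from level methods (Ben-Tal & Nemirovski, 2005).

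Section 3 states the problem. Sections 4 and 5 give the general algorithm and the matching bounds. Section 6 treats single models with replay memory, and Section 7 examines the assumptions. Longer proofs are in the appendix.

## 3 Continual Learning: Problem Formulation

Task losses $\Phi_1,\dots,\Phi_T$ on a model set $\mathcal W$ are fixed in advance and revealed in order. The learner knows $T$ and outputs $w_t$ after seeing task $t$. Let $\hat\Phi_k$ be the loss on the stored samples of task $k$. Given budgets $0\le\tau_1\le\dots\le\tau_T$, we require

$$\sum_{k<t}\big[\hat\Phi_k(w_t)-\hat\Phi_k(w_{t-1})\big]\le\tau_t,\qquad 2\le t\le T. \tag{1}$$

The constraint of Shah et al. is the case $\tau_t=(t-1)\delta$. A learner is *admissible* if (1) holds on every task sequence. With $F_t=\sum_{k\le t}\Phi_k$ and $F_0=0$, its regret is

$$R_T=\sum_{t=1}^T\Phi_t(w_t)-\min_{w\in\mathcal W}F_T(w). \tag{2}$$

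**Assumption 1** (Bounded range). Each $\Phi_t$ takes values in an interval of length one, and each $F_t$ attains its minimum and maximum.

**Problem Setting:** Except in Section 6, memory is exact, meaning $\hat\Phi_t=\Phi_t$, and the learner may output a distribution $p_t$ over models. Losses in (1) and (2) are then read as $\Phi(p)=\mathbb E_{w\sim p}\Phi(w)$. This covers every randomized learner that satisfies (1) in expectation, by taking $p_t$ to be the law of $w_t$. For affine losses on a convex set, a distribution can be replaced by its mean.

Let $R_T^*$ be the least worst-case regret of an admissible learner under Assumption 1, with the supremum also taken over model sets. Logarithms are natural, and $(x)_+=\max\{x,0\}$.

Define the *gap* and the *backward transfer* at task $t$ by

$$E_t=F_t(p_t)-\min F_t,\qquad B_t=F_{t-1}(p_{t-1})-F_{t-1}(p_t),$$

with $B_1=0$. Constraint (1) says that $B_t\ge-\tau_t$.

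**Lemma 1.** *Every trajectory satisfies $R_T=E_T+\sum_{t=1}^TB_t$.*

*Proof:* Sum the identity $\Phi_t(p_t)=F_t(p_t)-F_{t-1}(p_{t-1})+B_t$ over $t$. ∎

With zero budgets, every feasible trajectory therefore has $R_T\ge E_T\ge0$, and the constant trajectory at a minimizer of $F_T$ has $R_T=0$. So (2) is exactly the excess over the offline optimum of the control problem, and it also bounds the suboptimality of the final model. The lemma further shows that each unit of backward transfer is a unit of regret.

## 4 Proposed Algorithm

Let $u_t$ minimize $F_t$ and let $\bar u_t$ maximize it. Write the range of $F_t$ as lying between $\mu_t-\rho_t$ and $\mu_t+\rho_t$, where

$$\mu_t=\tfrac12\big(F_t(\bar u_t)+F_t(u_t)\big),\qquad \rho_t=\tfrac12\big(F_t(\bar u_t)-F_t(u_t)\big).$$

We say that $p$ *realizes* $(x,y)\in[-1,1]^2$ at task $t$ if

$$F_{t-1}(p)=\mu_{t-1}-x\rho_{t-1}\quad\text{and}\quad F_t(p)=\mu_t-y\rho_t.$$

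Thus $x$ and $y$ are the normalized *levels* of $p$ before and after the task, with $1$ best and $-1$ worst. The next lemma shows that a nonnegative level can be carried across any task, unless the learner ends within one unit of the optimum.

**Lemma 2.** *For every $x\in[0,1]$, some mixture of $u_{t-1},u_t,\bar u_{t-1},\bar u_t$ realizes a pair $(x,y)$ such that $|y|\le x$, and either $y=x$ or $\rho_t(1-y)\le1$.*

*Proof:* See Appendix A.

It remains to choose the level. For a parameter $\kappa>0$, we use the target

$$\psi(\rho)=\begin{cases}0,&0\le\rho\le1,\\[2pt] \min\big\{2\kappa\log\frac{\rho+1}{2},\ 1-\frac1\rho\big\},&\rho>1.\end{cases}$$

**Algorithm 1: LEVEL**

1. Initialize $\sigma_0=\rho_0=0$.
2. For $t=1,\dots,T$:
   - Receive task $t$ and set $x_t=\max\big\{\psi(\rho_t),\ \sigma_{t-1}-\tau_t/(\rho_{t-1}+1)\big\}$.
   - Apply Lemma 2 with $x=x_t$. Output the resulting mixture $p_t$ and set $\sigma_t=y$.

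Raising the level by $d\sigma$ costs $\rho\,d\sigma$ in backward transfer. The logarithmic target spreads this cost evenly, at about $\kappa$ per task while the range grows at full speed. When the range shrinks, the algorithm spends its forgetting budget to move back toward the target.

## 5 Performance Analysis of the LEVEL Algorithm

Both of our bounds involve the shortfall of the budgets relative to $\kappa$:

$$A_T(\kappa)=\frac12\sum_{t=1}^T(\kappa-\tau_t)_+.$$

**Theorem 1.** *Under Assumption 1, for every $\kappa>0$, LEVEL is admissible and*

$$R_T\le A_T(\kappa)+4\kappa e^{1/(2\kappa)}+\log T+1.$$

The first term is the cost of commitments that cannot be undone. It carries a factor $1/2$ because the range must grow before it can shrink. The second term is the cost of committing slowly. No measure of task variation or model capacity appears. The next result shows that both costs are intrinsic.

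**Theorem 2.** *Let $n\ge1$ be an integer, and let $K,\kappa>0$ satisfy $\kappa(\log n+K+8)\le1/2$. For every admissible learner on $\mathcal W=[0,1]$, some sequence of losses from $\{w/2,\ w,\ 1-w,\ 0\}$ gives*

$$R_T\ge\min\big\{K\kappa n,\ A_T(\kappa)-3\kappa n\big\}.$$

Combining the two theorems gives our main result.

**Corollary 1.**

*(a) With zero budgets, as $T\to\infty$,*
$$R_T^*=(1+o(1))\,\frac{T}{4\log T}.$$

*(b) With $\tau_t=c/\log T$ for all $t$ and a constant $c$, as $T\to\infty$,*
$$R_T^*=\begin{cases}(1-2c+o(1))\,\dfrac{T}{4\log T},&0\le c<1/2,\\[8pt] \Theta\big(T^{1/(2c)}/\log T\big),&c>1/2.\end{cases}$$

*(c) With $\tau_t=(t-1)\delta$ and $\delta>0$, as $L=\min\{T,1/\delta\}\to\infty$,*
$$R_T^*=(1+o(1))\,A_T\Big(\frac1{2\log L}\Big).$$
*In particular, as $\delta\to0$, uniformly over $T\ge1/\delta$,*
$$R_T^*=\frac{1+o(1)}{16\,\delta\log^2(1/\delta)}.$$

By (a), reaching average regret $\varepsilon$ without forgetting takes $\exp((1+o(1))/(4\varepsilon))$ tasks. By (b), a vanishing budget already changes this completely: allowing the total past loss to rise by $1/\log T$ per update reduces the regret to $\Theta(\sqrt T/\log T)$. Part (c) expresses the trade-off in terms of the tolerance used by Shah et al.

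## 6 Single-Model Learning from Replay Memory

LEVEL uses mixtures, exact memory and global optimization. For convex losses, we can attain the optimal order with a single model, sampled memory and convex programming.

**Assumption 2** (Convex losses and unbiased memory). The set $\mathcal W\subset\mathbb R^d$ is compact and convex with diameter at most $D$. Each $\hat\Phi_t$ is convex and $G$-Lipschitz, and $\mathbb E[\hat\Phi_t(w)\mid\hat\Phi_1,\dots,\hat\Phi_{t-1}]=\Phi_t(w)$ for all $w$.

One uniformly chosen sample per task suffices when the per-sample losses are convex and $G$-Lipschitz. Put $\hat F_t=\sum_{k\le t}\hat\Phi_k$.

**Algorithm 2: ANCHOR**

1. Choose $\epsilon\in(0,1/4]$ and any $w_1\in\mathcal W$. Start with no anchor.
2. For $t=1,\dots,T$, output $w_t$ and store the samples of task $t$. Then:
   - If $\hat F_t(w_t)-\min\hat F_t\le GD/\epsilon^2$, set $w_{t+1}=w_t$ and discard the anchor.
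   - Otherwise, set the anchor $a=w_t$ if there is none, and compute
   $$w_{t+1}=\arg\min\big\{\|w-a\|:\ w\in\mathcal W,\ \hat F_t(w)\le\hat F_t(w_t)-\epsilon GD\big\}.$$

**Theorem 3.** *Under Assumption 2, ANCHOR satisfies (1) with zero budgets for every realization of the memory, and*

$$\mathbb E R_T\le GD\Big(\epsilon T+200\,\epsilon^{-4}e^{1/\epsilon}\log\frac T\epsilon\Big).$$

*For large $T$, the choice $1/\epsilon=\log T-7\log\log T$ gives $\mathbb ER_T\le(1+o(1))\,GD\,T/\log T$.*

The tasks in Theorem 2 are affine and can each consist of one sample, in which case memory is exact. After rescaling, that theorem shows that ANCHOR is asymptotically within a factor of four of optimal.

## 7 Discussions

The following result explains two features of our setting.

**Proposition 1.** *Let $\mathcal W=[0,1]$, with the losses of Theorem 2.*

*(a) For every deterministic learner that outputs only $0$ or $1$, there is a sequence on which it either violates (1) with zero budgets or has $R_T\ge(T-2)/6$.*

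*(b) Fix $0\le\delta<1/2$. Suppose that, on every sequence and at every task $t\ge2$, a learner satisfies*
$$\frac1{t-1}\sum_{k<t}\Big[\Phi_k(p_t)-\min_{s<t}\Phi_k(p_s)\Big]\le\delta.$$
*Then its worst-case regret is $\Omega(T)$.*

Part (a) shows that mixtures cannot be removed from Theorem 1, since $\{0,1\}$ is a valid model set. It also applies to the greedy rule that minimizes $\Phi_t$ subject to zero forgetting, and to the exact DPP step of COLD with ties broken toward an endpoint. Both output endpoints on the sequence used in the proof.

Part (b) concerns the reference used by COLD-ORACLE. Enforced at every task, it prevents learning even at a constant tolerance, whereas the previous-model reference permits learning at tolerance zero.

## 8 Conclusions and Future Work

A learner can approach joint training on arbitrary tasks without ever increasing its average past loss. The optimal average regret is asymptotically $1/(4\log T)$, and polynomial rates appear once the total budget per update exceeds $1/(2\log T)$ by a constant factor.

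These are worst-case asymptotic results, and they protect the average past task rather than each task. The exact constants and the positive-budget rates are proved for mixtures with exact memory, which includes single models with affine losses. For single models with general convex losses, the zero-budget constant lies between $1/4$ and $1$. Determining it, and the positive-budget rates in that setting, remains open.

## References

- A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, 2005.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. *COLT*, 2022.
- A. Chaudhry, M. Ranzato, M. Rohrbach and M. Elhoseiny. Efficient lifelong learning with A-GEM. *ICLR*, 2019.
- S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
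- R. El-Yaniv, A. Fiat, R. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
- G. Lanzillotta, M. Samiei, D. Precup, R. Pascanu and C. Vernade. To retain or to adapt? Generalizing continual learning. arXiv:2607.05609, 2026.
- R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry and I. Evron. Optimal rates in continual linear regression via increasing regularization. arXiv:2506.06501, 2025.
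- D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. *NeurIPS*, 2017.
- M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- N. Shah, G. Arya, Bharath B. N. and R. Prasad. Theoretical foundations of continual learning via drift-plus-penalty. arXiv:2606.08452, 2026.
- H. M. T. Sin, J. Wang and A. Suzuki. Overlooked tangential dilemma in continual learning. arXiv:2612.43795, 2026.
- A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.

## A Theoretical Appendix

We first record two consequences of Assumption 1. The increments of $\min F_t$ and $\max F_t$ both lie in $[\inf\Phi_t,\sup\Phi_t]$, so

$$|\rho_t-\rho_{t-1}|\le\tfrac12. \tag{3}$$

Moreover,

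$$F_t(u_{t-1})-F_t(u_t)\le1\quad\text{and}\quad F_{t-1}(u_t)-F_{t-1}(u_{t-1})\le1, \tag{4}$$

because both left sides are nonnegative and their sum is $\Phi_t(u_{t-1})-\Phi_t(u_t)\le1$.

### A.1 Proof of Lemma 2

A mixture of distributions realizes the corresponding convex combination of their pairs. This remains true when a half-range is zero, in which case every value of that coordinate is allowed.

The models $u_{t-1}$ and $u_t$ realize $(1,\alpha)$ and $(\beta,1)$ for some $\alpha,\beta\in[-1,1]$. These points lie weakly on opposite sides of the diagonal, and both have nonnegative coordinate sum. Hence a mixture of the two minimizers realizes $(\gamma,\gamma)$ for some $\gamma\ge0$. Symmetrically, a mixture of the two maximizers realizes $(\gamma',\gamma')$ for some $\gamma'\le0$.

If $x\le\gamma$, a combination of these two mixtures realizes $(x,x)$.

If $x>\gamma$, take the point $(x,y)$ on the segment from $(\gamma,\gamma)$ to $(1,\alpha)$. Both endpoints lie in the convex cone $\{|y|\le x\}$, so this point does too. It is realized by a mixture $p$ of $u_{t-1}$ and $u_t$. By (4), $\rho_t(1-y)=F_t(p)-F_t(u_t)\le1$. ∎

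## B Proof of Theorem 1

We have $x_t\in[0,1]$ and $B_t=\rho_{t-1}(x_t-\sigma_{t-1})\ge-\tau_t$. So LEVEL is well defined and admissible.

**An invariant.** For every $t\ge0$,

$$\rho_t\sigma_t+|\sigma_t|\ge(\rho_t+1)\psi(\rho_t). \tag{5}$$

If $\rho_t\le1$, the left side is nonnegative and the right side is zero. If $\rho_t>1$, Lemma 2 gives $\sigma_t=x_t$ or $\sigma_t\ge1-1/\rho_t$. In both cases $\sigma_t\ge\psi(\rho_t)$, which proves (5).

**A potential.** Define

$$U(\rho)=\int_0^\rho(r+1)\psi'(r)\,dr=(\rho+1)\psi(\rho)-\int_0^\rho\psi(r)\,dr.$$

For $r\ge1$, put $s=\log\frac{r+1}2$. Then $\psi=\min\{2\kappa s,\ 1-(2e^s-1)^{-1}\}$. This function of $s$ is increasing and concave, vanishes at zero, and is at most $2\kappa s$. Its slope therefore lies in $[0,2\kappa]$, and that slope equals $U'(r)$. Hence $U\ge0$, and by (3) the increments $z_t=U(\rho_t)-U(\rho_{t-1})$ satisfy $|z_t|\le\kappa$.

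Whichever of $\rho_{t-1}$ and $\rho_t$ is larger, we also have

$$z_t-(\rho_{t-1}+1)\big(\psi(\rho_t)-\psi(\rho_{t-1})\big)=\int_{\rho_{t-1}}^{\rho_t}(r-\rho_{t-1})\psi'(r)\,dr\ge0. \tag{6}$$

**One task.** Since $|\sigma_t|\le x_t$,

$$B_t+|\sigma_t|-|\sigma_{t-1}|\le(\rho_{t-1}+1)x_t-\big(\rho_{t-1}\sigma_{t-1}+|\sigma_{t-1}|\big).$$

If $x_t=\psi(\rho_t)$, the right side is at most $z_t$ by (5) and (6). Otherwise it equals $\sigma_{t-1}-|\sigma_{t-1}|-\tau_t\le-\tau_t$. With $b_t=(\kappa-\tau_t)_+$, it follows that

$$B_t+|\sigma_t|-|\sigma_{t-1}|\le z_t+(-z_t-\tau_t)_+\le z_t+b_t\,\frac{\kappa-z_t}{2\kappa}. \tag{7}$$

The last step bounds the convex function $z\mapsto(-z-\tau_t)_+$ by its chord on $[-\kappa,\kappa]$.

**Summation.** The sequence $b_t$ is nonnegative and nonincreasing, so

$$\sum_{t=1}^Tb_tz_t=b_TU(\rho_T)+\sum_{t<T}(b_t-b_{t+1})U(\rho_t)\ge0.$$

Summing (7) thus gives $\sum_tB_t+|\sigma_T|\le U(\rho_T)+A_T(\kappa)$. Using Lemma 1, the identity $E_T=\rho_T(1-\sigma_T)$, and (5), we obtain

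$$R_T\le A_T(\kappa)+U(\rho_T)+\rho_T-(\rho_T+1)\psi(\rho_T)=A_T(\kappa)+\int_0^{\rho_T}(1-\psi(r))\,dr.$$

Since $\rho_T\le T$, the integral is at most

$$1+\int_1^\infty\Big(1-2\kappa\log\frac{r+1}2\Big)_+dr+\int_1^T\frac{dr}r.$$

With $N=e^{1/(2\kappa)}$, the middle term equals $4\kappa(N-1-\log N)\le4\kappa N$. ∎

## C Proof of Theorem 2

The losses are affine, so we may replace $p_t$ by its mean $w_t$. This is a deterministic function of the tasks seen so far. The adaptive construction below therefore defines a fixed sequence. Zero losses leave the regret unchanged, so we may stop at any time and pad with zeros.

Let $T'$ be the last $t\le T$ with $\tau_t\le\kappa$. If there is none, then $A_T(\kappa)=0$ and the zero sequence suffices. Let $S_t$ be the slope of $F_t$, so that

$$B_t=S_{t-1}(w_{t-1}-w_t).$$

**Construction.** Begin with $\Phi_1(w)=w/2$. Then play consecutive *excursions*. An excursion starts after a time $t_0$ with $|S_{t_0}|=1/2$, provided that $t_0+2n+1\le T'$. If there is not enough time, stop.

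The reflection $w\mapsto1-w$ exchanges the tasks $w$ and $1-w$, so we may describe an excursion assuming $w_{t_0}\ge1/2$.

1. If $S_{t_0}=-1/2$, play the task $w$ once. Admissibility lets the model decrease by at most $2\kappa$ in this step. Whether or not the step is needed, the slope is now $1/2$ and the model is some $w^{(0)}\ge1/2-2\kappa$.
2. Play the task $w$ up to $n$ times. Let $w^{(j)}$ be the model after the $j$-th of these tasks. Its backward transfer is $\beta_j=(j-\frac12)(w^{(j-1)}-w^{(j)})$.
3. At the first $j$ with $\beta_1+\dots+\beta_j\ge\kappa(j+1)$, leave step 2 and play the task $1-w$ exactly $j$ times. The slope returns to $1/2$, and the excursion is *complete*. If there is no such $j\le n$, stop the whole construction.

A complete excursion has length $\ell\le2j+1\le2n+1$, and at most $j+1$ of its tasks lie outside step 2. Let $\bar\tau\le\kappa$ be the budget at its last task. Its total backward transfer is at least

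$$(\kappa-\bar\tau)(j+1)\ge\frac\ell2(\kappa-\bar\tau)\ge0. \tag{8}$$

**Case 1: every excursion is complete.** By monotonicity of the budgets, each excursion satisfies

$$\frac\ell2(\kappa-\bar\tau)\ge\frac12\sum_{t=t_0+1}^{t_0+\ell}(\kappa-\tau_t)-\Big(n+\frac12\Big)(\bar\tau-\tau_{t_0}).$$

Over all excursions, the subtracted terms telescope to at most $(n+\frac12)\kappa$. At most $2n+1$ times in $\{1,\dots,T'\}$ belong to no excursion, and they contribute at most $(n+\frac12)\kappa$ to $A_T(\kappa)$. Lemma 1, applied at the stopping time, gives

$$R_T\ge A_T(\kappa)-(2n+1)\kappa\ge A_T(\kappa)-3\kappa n.$$

**Case 2: the last excursion is incomplete.** The partial sums of $(\beta_1,\dots,\beta_n)$ are bounded by those of $(2\kappa,\kappa,\dots,\kappa)$. The weights $1/(j-\frac12)$ are positive and decreasing, so summation by parts gives

$$w^{(0)}-w^{(n)}=\sum_{j=1}^n\frac{\beta_j}{j-\frac12}\le2\kappa+\kappa\sum_{j=1}^n\frac1{j-\frac12}\le\kappa(4+\log n).$$

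Here we used $1/(j-\frac12)\le\int_{j-1}^jdx/x$ for $j\ge2$. Consequently

$$w^{(n)}\ge\tfrac12-\kappa(6+\log n)\ge(K+2)\kappa.$$

The gap at the stopping time is $(n+\frac12)w^{(n)}\ge(K+2)\kappa n$. The backward transfer of the last excursion is at least $-(n+1)\kappa\ge-2\kappa n$, and that of the earlier excursions is nonnegative by (8). Lemma 1 gives $R_T\ge K\kappa n$. ∎

## D Proof of Corollary 1

**Part (a), and part (b) for $c<1/2$.** Any $\kappa=(1+o(1))/(2\log T)$ gives

$$A_T(\kappa)=(1-2c+o(1))\frac T{4\log T}.$$

In Theorem 1, take $1/(2\kappa)=\log T-\log\log T$. The remaining terms are then $O(T/\log^2T)$.

In Theorem 2, take $K=\sqrt{\log T}$, $n=\lceil T/K\rceil$ and $1/(2\kappa)=\log n+K+8$. Then $K\kappa n\ge\kappa T\ge A_T(\kappa)$ and $3\kappa n=o(T/\log T)$.

**Part (b) for $c>1/2$.** Write $\tau=c/\log T$. Theorem 1 with $\kappa=\tau$ gives the upper bound.

For the lower bound, take $K=1$, $1/(2\kappa)=1/(2\tau)-1$ and $n=\lfloor e^{-10}T^{1/(2c)}\rfloor$. The condition of Theorem 2 holds for large $T$. Since $\kappa-\tau=2\kappa\tau$, we have $A_T(\kappa)=\kappa\tau T$, while $n=o(\tau T)$. Hence, for large $T$,

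$$R_T^*\ge\kappa n=\Omega\big(T^{1/(2c)}/\log T\big).$$

**Part (c).** Put $\kappa_0=1/(2\log L)$ and $h=\min\{T,\kappa_0/\delta\}$, so that $\kappa_0L\le h\le L$. The terms with $t-1\le h/2$ show that $A_T(\kappa_0)\ge\kappa_0h/8$.

If $\kappa=(1+o(1))\kappa_0$, then $A_T(\kappa)$ and $A_T(\kappa_0)$ each have at most $(1+o(1))h$ nonzero terms. It follows that $A_T(\kappa)=(1+o(1))A_T(\kappa_0)$, and that $A_T(\kappa)\le\kappa h$ for large $L$.

For the lower bound, take $K=\sqrt{\log L}$, $n=\lceil h/K\rceil$ and $1/(2\kappa)=\log n+K+8$. Then $\kappa=(1+o(1))\kappa_0$, $K\kappa n\ge\kappa h$ and $3\kappa n=o(\kappa_0h)$. Theorem 2 gives the claim.

For the upper bound, run LEVEL with $1/(2\kappa)=\log L-2\log\log L$ on the first $\min\{T,\lceil1/\delta\rceil\}$ tasks. By Theorem 1, the regret so far is at most

$$A_T(\kappa)+O\big(\kappa_0L/\log^2L+\log L\big)=A_T(\kappa)+o(\kappa_0h).$$

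On every later task, output $u_t$. This is admissible by (4), since $\tau_t\ge1$. It does not increase the regret, because

$$\Phi_t(u_t)=\min F_t-F_{t-1}(u_t)\le\min F_t-\min F_{t-1}.$$

Finally, if $T\ge1/\delta$, summing the arithmetic progression gives $A_T(\kappa_0)=(1+o(1))\kappa_0^2/(4\delta)$. ∎

## E Proof of Theorem 3

Rescale so that $G=D=1$. Extend each memory loss to a convex 1-Lipschitz function on $\mathbb R^d$ by $w\mapsto\min_{u\in\mathcal W}\{\hat\Phi_t(u)+\|w-u\|\}$. Until the last step, fix the memory and omit hats, so that $F_t$, $E_t$ and $B_t$ refer to memory losses.

Let $\Gamma=\epsilon^{-2}\ge16$, and call $t$ *active* if $E_t>\Gamma$. At active times the projection problem is strictly feasible. In all cases $F_t(w_{t+1})\le F_t(w_t)$, which is (1). This also gives $E_{t+1}\le E_t+1$, and we have $E_1\le1$.

Consider a maximal run of active times $t_0,\dots,t_0+n$. Its anchor is $a=w_{t_0}$, and $E_{t_0}\le\Gamma+1$. Put $r_j=\|w_{t_0+j}-a\|\le1$.

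**Each active step transfers exactly $\epsilon$.** We show by induction that $F_t(a)\ge F_t(w_t)$ throughout the run. This inequality makes $a$ infeasible for the projection at time $t$. The constraint is then tight at $w_{t+1}\ne a$, so $B_{t+1}=\epsilon$.

The inequality is trivial at $t_0$. Since $F_{t_0}$ is $T$-Lipschitz, we also get $r_1\ge\epsilon/T$.

Now let $t=t_0+j$ with $1\le j\le n$, and put $\xi=(w_t-a)/r_j$. By strict feasibility, the Karush–Kuhn–Tucker conditions hold for the projection defining $w_t$. They provide $\lambda\ge0$ and $q\in\partial F_{t-1}(w_t)$ with

$$\langle w_t-a+\lambda q,\ w-w_t\rangle\ge0\qquad\text{for all }w\in\mathcal W.$$

Taking $w=a$ shows that $\lambda>0$. With $\gamma=r_j/\lambda$, we obtain

$$F_{t-1}(w)\ge F_{t-1}(w_t)-\gamma\langle\xi,w-w_t\rangle\qquad(w\in\mathcal W). \tag{9}$$

Choose $g\in\partial\Phi_t(w_t)$, so that $\|g\|\le1$, and set $v=\gamma\xi-g$. Then

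$$F_t(w)\ge F_t(w_t)-\langle v,w-w_t\rangle\qquad(w\in\mathcal W). \tag{10}$$

Evaluating (10) at a minimizer of $F_t$ gives $\|v\|\ge E_t>\Gamma$. Hence $\langle v,\xi\rangle\ge\gamma-1\ge\|v\|-2>0$. Evaluating (10) at $a$ now gives $F_t(a)\ge F_t(w_t)$, which completes the induction.

**The distance from the anchor grows.** The component of $v$ orthogonal to $\xi$ has norm at most one, so

$$\langle v,\xi\rangle\ge\sqrt{\|v\|^2-1}\ge\|v\|-\frac1{\|v\|}\ge\|v\|-\epsilon^2.$$

By (10), $\langle v,w_{t+1}-w_t\rangle\ge\epsilon$. Therefore

$$r_{j+1}\|v\|\ge\langle v,w_{t+1}-a\rangle\ge\epsilon+r_j\langle v,\xi\rangle\ge r_j\|v\|+\epsilon-\epsilon^2.$$

To bound $\|v\|$ from above, evaluate (9) at $a$ and separate the tasks up to $t_0$ from the later ones:

$$\gamma r_j\le F_{t-1}(a)-F_{t-1}(w_t)\le E_{t_0}+(j-1)r_j.$$

Thus $\|v\|\le\gamma+1\le2\Gamma/r_j+j$. Combining these bounds gives

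$$(r_{j+1}-r_j)\Big(\frac{2\Gamma}{r_j}+j\Big)\ge\epsilon-\epsilon^2,\qquad1\le j\le n. \tag{11}$$

**Runs are short.** Call $j$ *fast* if $r_{j+1}\ge(1+\epsilon^4/2)r_j$. The radii $r_1,r_2,\dots$ increase within $[\epsilon/T,1]$, so the number $J$ of fast indices satisfies

$$J\le3\epsilon^{-4}\log(T/\epsilon).$$

For every other index, (11) gives $r_{j+1}-r_j\ge(\epsilon-2\epsilon^2)/j$. Hence

$$1\ge(\epsilon-2\epsilon^2)\sum_{j=J+1}^n\frac1j\ge(\epsilon-2\epsilon^2)\log\frac{n+1}{J+1}.$$

Since $\epsilon\le1/4$, we have $1/(\epsilon-2\epsilon^2)\le1/\epsilon+4$. So $n+1\le(J+1)e^{4+1/\epsilon}$, and throughout the run

$$E_t\le\Gamma+1+n\le C:=200\,\epsilon^{-4}e^{1/\epsilon}\log(T/\epsilon).$$

The bound $E_t\le C$ also holds at inactive times. Every $B_t$ is $0$ or $\epsilon$, so Lemma 1 bounds the regret on the memory losses by $\epsilon T+C$.

**From memory losses to true losses.** Restore the hats, and let $u$ minimize the true cumulative loss $F_T$. The model $w_t$ depends only on $\hat\Phi_1,\dots,\hat\Phi_{t-1}$. By unbiasedness,

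$$\mathbb E\sum_{t=1}^T\Phi_t(w_t)=\mathbb E\sum_{t=1}^T\hat\Phi_t(w_t)\le\mathbb E\hat F_T(u)+\epsilon T+C=F_T(u)+\epsilon T+C.$$

For $1/\epsilon=\log T-7\log\log T$, we have $C=O(T/\log^2T)$. ∎

## F Proof of Proposition 1

**Part (a).** Begin with $\Phi_1(w)=w/2$. At each later time, play whichever of $w$ and $1-w$ equals one at $w_{t-1}$. Suppose the learner satisfies (1) with zero budgets along this sequence.

Let $d_t=F_t(w_t)-F_t(1-w_t)$. This number lies in $\frac12+\mathbb Z$, and $d_1\ge-\frac12$. If the learner stays, then $B_t=0$ and $d_t=d_{t-1}+1$. If it switches, then $B_t=d_{t-1}\ge\frac12$ and $d_t=-d_{t-1}-1$. In both cases $d_t-d_{t-1}+6B_t\ge1$. Since $E_T=(d_T)_+$, Lemma 1 gives

$$6R_T\ge d_T+6\sum_tB_t\ge T-\tfrac32.$$

**Part (b).** Identify each $p_t$ with its mean $w_t$. Fix an integer $k>1/(1-2\delta)$, and let $n=\lfloor(T-1)/(2k)\rfloor$, with $T$ large enough that $n\ge1$. Play $n$ copies of $w$, followed by $kn$ copies of $1-w$. Let $a$ be the smallest output in the first phase and $b$ the largest output in the second.

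One possible continuation consists of $(k-1)n$ further copies of $w$. At time $2kn+1$ there are then $kn$ past tasks of each kind, so the current model cancels from the constraint. The left side of the constraint is at least $(b-a)/2$. Since the learner must be feasible on this continuation, $b-a\le2\delta$.

Now consider two other continuations, each padded with zero losses. Stopping after the first phase gives regret at least $na$. Stopping after the second gives regret at least

$$na+kn(1-b)-n\ge n\big(k(1-2\delta)-1\big)-(k-1)na.$$

Averaging these bounds with weights $(k-1)/k$ and $1/k$ shows that one of the two sequences has regret at least $n(1-2\delta-1/k)=\Omega(T)$. ∎
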